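# Finite Termination of Consensus Optimization by a Broadcast Stepsize for Quadratic and Generic Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

We study the basic consensus optimization algorithm when a supervisor chooses nothing but one nonnegative stepsize per iteration, common to all agents. We work in exact arithmetic on a fixed connected undirected graph. If every local objective is a strongly convex quadratic, we prove that the supervisor can bring all agents exactly to the optimum in finitely many iterations, without knowing the objectives in advance. For smooth strongly convex local objectives with Lipschitz Hessians and an invertible mixing matrix, we prove under a generic nondegeneracy condition that the stepsize can steer the network from any state to any other. After a small random perturbation of the objectives, a sequence of polynomial length reaches the exact optimum of the perturbed problem with high probability. On nondegenerate problems, a supervisor that only observes states and gradients attains accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations, with problem-dependent constants. This order is optimal for deterministic supervisors.

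## 1. Introduction

In consensus optimization, agents minimize a sum of private functions by alternating local gradient steps with averaging among neighbors [2]. The method is simple, but its stepsize forces a choice between speed and accuracy. A constant stepsize leaves a bias [3], and a diminishing one removes the bias slowly.

Kusunoki, Hayashi, Hatanaka and Tatsumi [1] proposed to resolve this conflict without modifying the agents. In their architecture, a supervisor collects the gradients and broadcasts a common stepsize. They proved that one such rule converges under two assumptions on the trajectory, and found sublinear behavior near the optimum. This raises the question of how much a broadcast stepsize can achieve.

Earlier results suggest a modest answer. The best guarantee we know that uses stepsizes alone is $O(\log^2(1/\varepsilon))$ iterations. It is due to NEAR-DGD$^+$ [4], whose extra averaging rounds are iterations with zero stepsize. EXTRA [5] and gradient tracking [6] converge linearly, but give each agent a second state vector. Finite-time least squares solvers let agents process their histories [8]. Moreover, impossibility theorems exclude a linear decrease of the error for predetermined convergent stepsize sequences [6], and exact convergence for time-invariant linear methods with one state vector [7].

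We show that a stepsize adapted to the problem escapes these limits. Every local objective is assumed to be strongly convex.

- For **every** quadratic problem, a supervisor that learns from the gradients reaches the exact optimum in finitely many iterations (Theorem 1).
- For smooth objectives with Lipschitz Hessians, an invertible mixing matrix and a nondegeneracy condition, the whole network is exactly controllable by the stepsize (Theorem 2).
- In the same setting, nondegeneracy holds almost surely after a random quadratic perturbation. With high probability, a terminating sequence of polynomial length then exists (Theorem 3).
- On such nondegenerate problems, $O(\log\log(1/\varepsilon))$ iterations suffice when the objectives are unknown, and no deterministic supervisor improves this order (Theorems 4 and 5).

For a single quadratic, it is classical that Richardson's iteration [10] terminates when its stepsizes are the inverse eigenvalues. Long steps also accelerate centralized gradient descent [11]. In a network, however, averaging and gradient steps do not commute, and a positive step generally moves the agents away from the optimum. Our idea is to raise the stepsize slowly until the fixed point of the algorithm repels in every direction, while small corrections keep the state near that point. From a neighborhood of such a point, any target can be reached.

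Following a path of equilibria is the quasi-static method of Coron and Trélat [12]. Our correction argument is related to shadowing [13], and Lemma 4 uses a maximal-dimension argument familiar from accessibility theory [14].

These results describe what the architecture can achieve. The supervisor performs centralized computations, and our bounds depend on the problem, including its dimension. Hence they do not contradict dimension-free lower bounds such as [9].

Section 2 fixes the setting. Section 3 proves a steering lemma, and Section 4 derives finite termination from it. Section 5 treats unknown nonquadratic objectives, and Section 6 concludes.

## 2. Consensus Optimization and Supervisory Control

### 2.1 Problem and Algorithm

There are $n\ge2$ agents. They seek the minimizer $x^*$ of $\frac1n\sum_i f_i$, where $f_i:\mathbb R^m\to\mathbb R$. The following assumption is in force throughout.

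**Assumption 1** Each $f_i$ is twice differentiable, $\sigma I\preceq\nabla^2f_i\preceq\Lambda I$ with $\sigma>0$, and $\nabla^2f_i$ is $\Lambda_2$-Lipschitz.

The mixing matrix $P$ is symmetric and satisfies $P\mathbf 1=\mathbf 1$. Its other $n-1$ eigenvalues have modulus at most $\psi<1$. An example is $I-rL$, where $L$ is the Laplacian of a connected graph and $0<r<2/\lambda_{\max}(L)$. The algorithm of [1] is

$$
\hat x_i^k=\sum_jP_{ij}x_j^k,\qquad x_i^{k+1}=\hat x_i^k-s_k\nabla f_i(\hat x_i^k),\qquad s_k\ge0. \tag{1}
$$

Put $X_k=(\hat x_1^k,\dots,\hat x_n^k)$ and $X^*=(x^*,\dots,x^*)$, and write $P$ also for $P\otimes I_m$. Every $X_k$ lies in the range $V$ of $P$. Let $d=\dim V$. From now on all operators act on $V$, where $P$ is invertible.

Let $g$ and $H$ be the gradient and Hessian of the restriction of $F(X)=\sum_if_i(x_i)$ to $V$. Then $\sigma I\preceq H\preceq\Lambda I$. Since $P$ annihilates $V^\perp$, (1) becomes

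$$
X_{k+1}=T_{s_k}(X_k),\qquad T_s(X)=P(X-sg(X)).
$$

Let $\Pi$ be the orthogonal projection onto the vectors $(x,\dots,x)$. Then $\Pi g(X^*)=0$.

A *word* is a finite sequence $w=(s_1,\dots,s_l)$ of nonnegative stepsizes, and $T_w=T_{s_l}\circ\dots\circ T_{s_1}$. We write $(w,w')$ for $w$ followed by $w'$.

### 2.2 The Supervisor

A supervisor is *model-free* if it chooses $s_k$ from $P,\sigma,\Lambda$ and the reports $(\hat x_i^j,\nabla f_i(\hat x_i^j))$ for $j\le k$. If it knows the initial states, gradient reports suffice, because (1) determines the later states.

Zero stepsizes never increase $\|X_k-X^*\|$. Hence the supervisor can keep any accuracy it has reached. In particular, once $X_k=X^*$, all agents can be held at $x^*$ forever.

**[Example 1]** Take two adjacent agents with $r=1/4$, $f_1=(x-1)^2/2$ and $f_2=(x+1)^2/2$. States $X_k=(\delta_k,-\delta_k)$ obey

$$
\delta_{k+1}=\tfrac12\bigl(\delta_k+s_k(1-\delta_k)\bigr).
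$$

Suppose $0<\delta_0\le1$ and all stepsizes lie in the usual range $[0,2/\Lambda]=[0,2]$. Then $\delta_k/2\le\delta_{k+1}\le1$, so the optimum is never reached. In contrast, the word $(1,7,2)$ gives $\delta_1=1/2$, $\delta_2=2$ and $\delta_3=0$. Thus long steps cannot be avoided in general.

**[Example 2]** Take the path $1$–$2$–$3$ with $f_1=f_3=0$. Each iteration multiplies $x_1-x_3$ by $1-r\ne0$, whatever the stepsize. Thus strong convexity of the mean alone, as assumed in [1], does not suffice for finite termination.

## 3. Steering Property along a Path of Fixed Points

We first describe the word $(s,0)$. Put

$$
Q=P^2,\qquad E=Q^{-1}-I,\qquad S_s(X)=T_{(s,0)}(X)=Q(X-sg(X)).
$$

Let $q\in(0,1]$ be the least eigenvalue of $Q$. We have $E\Pi=0$ and $E\succeq(1-\psi)(I-\Pi)$. The penalty interpretation in the next lemma is standard; compare [3].

**[Lemma 1]** For $s>0$, the map $S_s$ has a unique fixed point $Z(s)$, characterized by

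$$
EZ+sg(Z)=0. \tag{2}
$$

The function $Z$ is $C^1$, with $\|Z\|\le\|g(0)\|/\sigma$ and $\|Z'\|\le\|g(Z)\|/(s\sigma)$, and $Z(s)\to X^*$ as $s\to0$. If $s\le1/\Lambda$, then $S_s$ is $(1-s\sigma)$-Lipschitz. If $s\ge3/(q\sigma)$, then $S_s$ is bijective with a $\frac12$-Lipschitz inverse.

(Proof) The fixed point equation is (2). It says that $Z$ minimizes $F(X)+X^\top EX/(2s)$. This function is $\sigma$-strongly convex and has gradient $g(0)$ at the origin, which gives existence, uniqueness and the first bound. The implicit function theorem gives $Z'=-(E+sH)^{-1}g(Z)$, and hence the second bound.

Put $e=Z-X^*$ and $e_\perp=(I-\Pi)e$. The inner product of (2) with $e/s$ yields

$$
\frac{1-\psi}{s}\|e_\perp\|^2+\sigma\|e\|^2\le\|g(X^*)\|\,\|e_\perp\|.
$$

Therefore $\sigma\|e\|^2\le s\|g(X^*)\|^2/(4(1-\psi))$, which tends to $0$.

The contraction follows from $S_s'=Q(I-sH)$. If $s\ge3/(q\sigma)$, then $sg(X)-X$ is the gradient of a $(2/q)$-strongly convex function. It is therefore a bijection that expands distances by at least $2/q$. Multiplying by $-Q$ proves the last claim. ∎

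The next lemma is our main tool. Let $W$ be a Euclidean space and $\Phi:W\times\mathbb R^p\to W$ a $C^1$ map. Write $\Phi'=[A,B]$, where $A$ and $B$ are the derivatives with respect to the state and the input.

**[Lemma 2]** Let $(\xi(t),\theta(t))$, $0\le t\le1$, be a path with $\Phi(\xi(t),\theta(t))=\xi(t)$. Let $X^{\rm in},X^{\rm out}\in W$, and put

$$
\Delta=1+\max\{\|X^{\rm in}-\xi(0)\|,\|X^{\rm out}-\xi(1)\|\}.
$$

Suppose the following hold for an integer $\Gamma\ge\max\{2,\Delta\}$.

(a) The path is $\Gamma$-Lipschitz, and all entries of $\theta(t)$ are at least $1/\Gamma$. Within distance $\Delta$ of the path, $\Phi'$ has norm at most $\Gamma$ and is $\Gamma$-Lipschitz.

(b) $\Phi(\cdot,\theta(0))$ is $(1-1/\Gamma)$-Lipschitz, and $\Phi(\cdot,\theta(1))$ is bijective with a $\frac12$-Lipschitz inverse.

(c) At each point of the path, for all complex vectors $v$ and all $z\in\mathbb C$ with $|z|=1$,

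$$
\|(zI-A^\top)v\|^2+\|B^\top v\|^2\ge\Gamma^{-2}\|v\|^2.
$$

Then some sequence of $3(72\Gamma^4)^2$ inputs steers $X^{\rm in}$ exactly to $X^{\rm out}$. Each input has positive entries and lies within $1/\Gamma$ of some $\theta(t)$. At this sequence, the derivative of the final state with respect to the inputs is onto $W$.

(Proof) Put $\ell=16\Gamma^4$ and $J=(72\Gamma^4)^2$. We construct an approximate trajectory and then correct it.

*Step 1: the approximate trajectory.* Define $(\bar X_k,\bar\theta_k)$ as follows.

- For $0\le k<J$, use the input $\theta(0)$ and the $k$-th forward iterate of $X^{\rm in}$.
- For $J\le k\le2J$, use the point of the path at $t=(k-J)/J$.
- For $2J<k\le3J$, use the input $\theta(1)$ and the $(3J-k)$-th backward iterate of $X^{\rm out}$.

We have $(1-1/\Gamma)^{J-\ell}\le1/J$. So forward and backward iterates of order at least $J-\ell$ lie within $\Gamma/J$ of $\xi(0)$ and $\xi(1)$, respectively.

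Fix $X_0=X^{\rm in}$ and $X_{3J}=X^{\rm out}$. Let $\zeta=(X_1,\dots,X_{3J-1},\theta_0,\dots,\theta_{3J-1})$, and define

$$
G(\zeta)=\bigl(\Phi(X_k,\theta_k)-X_{k+1}\bigr)_{k=0}^{3J-1}.
$$

At the approximate trajectory $\bar\zeta$, at most $J+2$ components are nonzero, and each has norm at most $\Gamma/J$. Hence, in the Euclidean norm,

$$
\|G(\bar\zeta)\|\le\frac{2\Gamma}{\sqrt J}=\frac1{36\Gamma^3}. \tag{3}
$$

*Step 2: short windows.* Put $D=G'(\bar\zeta)$ and $[A_k,B_k]=\Phi'(\bar X_k,\bar\theta_k)$. For $v=(v_0,\dots,v_{3J-1})$,

$$
\|D^\top v\|^2=\sum_{k=1}^{3J-1}\|A_k^\top v_k-v_{k-1}\|^2+\sum_{k=0}^{3J-1}\|B_k^\top v_k\|^2. \tag{4}
$$

We claim that $\|D^\top v\|\ge\|v\|/(2\Gamma)$ if $v$ is supported in a window of at most $\ell$ consecutive indices.

If the window lies below $J$, then $v_{3J-1}=0$ and $\|A_k^\top v_k\|\le(1-1/\Gamma)\|v_k\|$. The triangle inequality gives the lower bound $\|v\|/\Gamma$. If it lies above $2J$, then $v_0=0$ and $\|A_k^\top v_k\|\ge2\|v_k\|$, which gives the lower bound $\|v\|$.

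Otherwise the window contains some $j\in[J,2J]$, and $v_0=v_{3J-1}=0$. Replace every $[A_k,B_k]$ in (4) by $[A_j,B_j]$. Parseval's identity for $\sum_kv_kz^k$ and condition (c) then give the lower bound $\|v\|/\Gamma$. Within the window, the replacement changes each matrix by at most $2\Gamma^2\ell/J\le1/(2\Gamma)$. This proves the claim.

*Step 3: arbitrary vectors.* Fix a residue $a$ modulo $\ell$. Cut $v$ between $k-1$ and $k$ whenever $k\equiv a$, and apply Step 2 to each piece. Only the terms of (4) at the cuts change, so

$$
\frac{\|v\|^2}{4\Gamma^2}\le\|D^\top v\|^2+\sum_{k\equiv a}\bigl(\Gamma^2\|v_k\|^2+\|v_{k-1}\|^2\bigr).
$$

The average of the last sum over $a$ is at most $2\Gamma^2\|v\|^2/\ell=\|v\|^2/(8\Gamma^2)$. Thus $\|D^\top v\|\ge\|v\|/(3\Gamma)$, and $D$ has a right inverse $D^+$ with $\|D^+\|\le3\Gamma$.

*Step 4: correction.* By (a), $\|G'(\zeta)-D\|\le\Gamma\|\zeta-\bar\zeta\|$ when $\|\zeta-\bar\zeta\|\le1$. Consider

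$$
y\mapsto y-G(\bar\zeta+D^+y)\qquad\text{on the ball }\|y\|\le1/(18\Gamma^3).
$$

Its derivative $(D-G')D^+$ has norm at most $1/2$. By (3), it maps the ball into itself. Its fixed point gives a zero $\zeta$ of $G$ with $\|\zeta-\bar\zeta\|\le1/(6\Gamma^2)$. This is the required trajectory, and its inputs are positive.

At this zero, $G'D^+$ is invertible, so $G'$ is onto. For any $u\in W$, a solution of $G'\dot\zeta=(0,\dots,0,u)$ gives an input variation whose final state variation is $u$. ∎

If the length is not of interest, (c) reduces by compactness to the following condition: no $v\ne0$ satisfies $A^\top v=zv$ with $|z|=1$ and $B^\top v=0$.

## 4. Finite Termination Analysis

### 4.1 Quadratic Objectives

In this subsection every $f_i$ is quadratic. Then $H$ is constant, and $g(X)=H(X-U)$ for some $U\in V$. Let $M_w$ be the linear part of the affine map $T_w$, and put

$$
N_w=M_wP=P(I-s_lH)P\cdots P(I-s_1H)P.
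$$

If $w^R$ denotes the reversed word, then

$$
N_{w^R}=N_w^\top,\qquad M_{(s,w)}=N_w(I-sH),\qquad N_{(w,s,w')}=N_{w'}(I-sH)N_w. \tag{5}
$$

We first erase the initial state.

**[Lemma 3]** There is a word $w$ for which $T_w$ is constant.

(Proof) Let $w$ be a palindrome, so that $N=N_w$ is symmetric, and suppose $N\ne0$. Take an eigenvector $v$ of the compression of $H$ to the range of $N$. Its eigenvalue $h$ is positive. With $s=1/h$, the vector $(I-sH)v$ is orthogonal to the range of $N$, so it lies in $\ker N$.

Hence $N(I-sH)N$ annihilates $\ker N$ and also a preimage of $v$ under $N$. By (5), the palindrome $(w,s,w)$ has a matrix of smaller rank. Starting from the empty word, we obtain $N_w=0$ after at most $d$ repetitions. Then $M_{(0,w)}=0$. ∎

Let $\mathcal A$ be the affine hull of the points $T_w(U)$ over all words, including the empty one. Let $W$ be its direction space.

Every $T_s$ maps $\mathcal A$ into itself. Thus $W$ is invariant under $P$ and $P(I-H)$. Since $P$ is invertible, $W$ is also invariant under $H$. By Lemma 1, the closed set $\mathcal A$ contains $Z(s)$ for small $s$, and therefore contains $X^*$.

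Call a word *short* if all its entries lie in $(0,1/\Lambda)$. For such a word, $T_w$ is a bijection of $\mathcal A$.

**[Lemma 4]** There is a short word $w_0$ such that, for every $X\in\mathcal A$, the derivative of $w\mapsto T_w(X)$ at $w_0$ is onto $W$.

(Proof) Consider the finite-dimensional space of affine maps $\varphi:\mathcal A\to W$. A short word acts on it invertibly by $w_*\varphi=M_w\,\varphi\circ T_w^{-1}$. Let $\mathcal L_w$ be the span of the maps $(\partial T_w/\partial s_j)\circ T_w^{-1}$. The chain rule gives

$$
\mathcal L_{(w,w')}=w'_*\mathcal L_w+\mathcal L_{w'}. \tag{6}
$$

Choose a short word $w_0$ that maximizes $\dim\mathcal L_{w_0}$, and put $\mathcal L=\mathcal L_{w_0}$. By (6) and maximality, $w_{0*}\mathcal L_w\subseteq\mathcal L$ for every short $w$. Taking $w=w_0$ gives $w_{0*}\mathcal L=\mathcal L$, and hence $\mathcal L_w\subseteq\mathcal L$ for every short $w$. Now (6) gives $w_*\mathcal L\subseteq\mathcal L_{(w_0,w)}\subseteq\mathcal L$. Thus $\mathcal L$ is invariant under every $w_*$ and its inverse.

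Apply the inverse action of the word $(s)$ to the generator of $\mathcal L_{(s)}$. This shows that $\mathcal L$ contains

$$
X\mapsto(I-sH)^{-1}H(X-U),\qquad 0<s<1/\Lambda.
$$

For distinct $h>0$, the functions $s\mapsto h/(1-sh)$ are linearly independent. So the span of the matrices $(I-sH)^{-1}H$ contains every spectral projection of $H$, and hence $I$. Therefore $\mathcal L$ contains $X\mapsto X-U$. Applying $w_*$, it contains $X\mapsto X-T_w(U)$ for every short $w$. The same holds for every word, because $T_w(U)$ is polynomial in the entries of $w$.

At any $X\in\mathcal A$, these maps have values that span $W$. Since $T_{w_0}$ is a bijection of $\mathcal A$, the lemma follows. ∎

**[Theorem 1]** Suppose every $f_i$ is a strongly convex quadratic.

(i) For every initial state there is a word $w$ with $T_w(X_0)=X^*$.

(ii) There is a model-free supervisor under which, on every such problem and from every initial state, $X_k=X^*$ for all sufficiently large $k$.

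(Proof) (i) The word of Lemma 3 sends $X_0$ to the same point as $U$, and this point is in $\mathcal A$. If $W=\{0\}$, it is $X^*$. Otherwise identify $\mathcal A$ with $W$ by a translation, and define

$$
\Phi(X,(s,w))=T_{(s,\,w_0^R,\,0,\,w)}(X),
$$

where $w$ has the same length as $w_0$. By (5), the linear part at $w=w_0$ is $\Sigma(I-sH)$, where $\Sigma=N_{w_0}N_{w_0}^\top$. The matrix $\Sigma$ preserves $W$ and satisfies $0\prec\Sigma\preceq I$. For every $s>0$,

$$
I-\Sigma(I-sH)=\Sigma(\Sigma^{-1}-I+sH)
$$

is invertible. Hence there is a unique fixed point in $\mathcal A$, and it depends smoothly on $s$.

The map is a contraction at $s=1/\Lambda$, and it has a $\frac12$-Lipschitz inverse for large $s$. Along the path between these two values, $B$ is onto by Lemma 4. Thus Lemma 2 applies for a sufficiently large $\Gamma$, and it steers the state to $X^*\in\mathcal A$.

(ii) The supervisor chooses strongly convex quadratics whose gradients agree with all reports so far. Such a model exists, since the true objectives qualify. It broadcasts the word given by (i) for this model and the current state, followed by zeros. Whenever a report contradicts the model, it chooses a new model and starts again.

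Both the true gradients and the model gradients are affine. So a contradiction at agent $i$ requires a state outside the affine hull of that agent's earlier states. There are therefore at most $nm$ restarts.

The last model is never contradicted, so all agents reach its minimizer. The true gradients there equal the model gradients and sum to zero. Hence this point is $x^*$. ∎

### 4.2 Smooth Objectives

**For the rest of the paper, the mixing matrix is invertible**, so that $V=\mathbb R^{nm}$. For $I-rL$, this excludes at most $n-1$ values of $r$.

Put $\mathcal I=[1/\Lambda,\,3/(q\sigma)]$, and define

$$
Y(s)=H(Z(s)),\qquad K(s)=\frac{Q^{-1}+I}{s}-Y(s),
$$

$$
\mu(s)=\min_{\|u\|=1}\max\bigl\{\|K(s)u\|,\ |u^\top EZ(s)|\bigr\},\qquad \mu_*=\min_{s\in\mathcal I}\mu(s).
$$

**Assumption 2** $\mu_*>0$.

The matrix $K(s)$ is singular exactly when the Jacobian of $S_s$ at $Z(s)$ has the eigenvalue $-1$. By (2), the assumption says that every such mode responds to a change of stepsize.

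Singularity is possible only for $2/\Lambda\le s\le2/(q\sigma)$, which lies in the interior of $\mathcal I$. Perturbations with uniformly small gradients and Hessians change $Z$ and $K$ by uniformly small amounts, so they preserve Assumption 2.

Below, $c$ denotes absolute constants that may vary. For a given $\Omega\ge2$, we write $a\lesssim b$ if $a\le\Omega^cb$.

**[Theorem 2]** Suppose the mixing matrix is invertible and Assumptions 1 and 2 hold. Let $X^{\rm in},X^{\rm out}\in\mathbb R^{nm}$ be arbitrary, and let $\Omega\ge2$ bound

$$
\Lambda,\quad\Lambda_2,\quad1/\sigma,\quad1/q,\quad1/\mu_*,\quad\|g(0)\|,\quad\|X^{\rm in}\|,\quad\|X^{\rm out}\|.
$$

Then there is a word $w$ of length at most $\Omega^c$, with entries in $[0,4/(q\sigma)]$, such that $T_w(X^{\rm in})=X^{\rm out}$. The derivative of the final state with respect to the positive entries of $w$ is onto.

(Proof) Apply Lemma 2 to $\Phi(X,s)=S_s(X)$ along the path $(Z(s),s)$, $s\in\mathcal I$. Here $A=Q(I-sH)$ and $B=-Qg$. By Lemma 1 and Assumption 1, conditions (a) and (b) hold with $\Gamma\lesssim1$.

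To check (c), let $|z|=1$ and normalize $v$ so that $u=Qv$ is a unit vector. Then $\|v\|\le1/q$. Let $\epsilon$ be the larger of

$$
\|(zI-A^\top)v\|=\|(zQ^{-1}-I+sY)u\|\quad\text{and}\quad|B^\top v|=|u^\top EZ|/s.
$$

Take the Hermitian inner product of the first vector with $u$. Since $u^*Q^{-1}u\ge1$, we find that $z$ is within $\epsilon$ of the real number

$$
\beta=\frac{1-s\,u^*Yu}{u^*Q^{-1}u}\le1-\frac\sigma\Lambda.
$$

Suppose $\epsilon<\sigma/\Lambda$. As $\bigl||\beta|-1\bigr|\le\epsilon$, the number $\beta$ is negative, and $|z+1|\le2\epsilon$. Hence

$$
s\|Ku\|\le\epsilon+2\epsilon/q,\qquad |u^\top EZ|\le s\epsilon.
$$

The real or the imaginary part of $u$ has norm at least $1/2$, so $\mu_*\lesssim\epsilon$. In either case $1/\epsilon\lesssim1$, which proves (c) with $\Gamma\lesssim1$.

Finally, (a) gives $1/\Gamma\le1/\Lambda$. So the inputs are at most $3/(q\sigma)+1/\Lambda\le4/(q\sigma)$. ∎

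### 4.3 Genericity and Polynomial Length

We now estimate $\mu_*$ in the sense of smoothed analysis [15]. We use the Wegner and Minami estimates in the following form.

**[Lemma 5]** [16, Corollary 2.4] Add to a fixed real symmetric $l\times l$ matrix a diagonal matrix with independent entries whose densities are at most $\rho$. The probability of at least $j$ eigenvalues, counted with multiplicity, in a given interval of length $t$ is at most $(\rho lt)^j/j!$.

**[Theorem 3]** Suppose the mixing matrix is invertible. Let

$$
f_i(x)=f_i^0(x)+\tfrac12x^\top C_ix+a_i^\top x,
$$

where the entries of the $a_i$ and the upper triangular entries of the symmetric $C_i$ are independent and uniform on $[-\tau,\tau]$. Suppose Assumption 1 holds for all values of these parameters. Let $0<\delta<1$, and let $\Omega\ge2$ bound all possible values of $\|g(0)\|$ as well as

$$
nm,\quad\Lambda,\quad\Lambda_2,\quad1/\sigma,\quad1/q,\quad1/(1-\psi),\quad1/\tau,\quad1/\delta,\quad\|X_0\|.
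$$

With probability at least $1-\delta$, we have $\mu_*\ge\Omega^{-c}$, and a word of length at most $\Omega^c$ takes $X_0$ exactly to the optimum of the perturbed problem. In particular, Assumption 2 holds almost surely.

(Proof) Lemma 1 gives $\|X^*\|\le\|g(0)\|/\sigma$. By Theorem 2, it therefore suffices to bound $\mu_*$.

Let $\mu_1(s)$ be the second smallest singular value of $K(s)$. Writing $Y_i$ for the block of $Y$ that belongs to agent $i$, put

$$
\mu_2(s)=\max_{i=1,2}\operatorname{dist}\bigl(2/s,\operatorname{spec}Y_i(s)\bigr).
$$

By Lemma 1, $\|Z\|\lesssim1$, and $\mu,\mu_1,\mu_2$ have Lipschitz constants $\lesssim1$ on $\mathcal I$.

There are at most $2d^2$ random parameters. Let $\mathcal E$ be the event that each is at distance at least $\delta\tau/(4d^2)$ from $\pm\tau$. Then $\Pr(\mathcal E)\ge1-\delta/2$.

*Step 1: change of variables.* Fix $s\in\mathcal I$. Let $C$ be the block diagonal matrix of the $C_i$, let $a$ stack the $a_i$, and put $F^0(X)=\sum_if_i^0(x_i)$. The parameters are recovered from $(Y,Z)$ by

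$$
C=Y-\nabla^2F^0(Z),\qquad a=-EZ/s-\nabla F^0(Z)-CZ. \tag{7}
$$

Change variables from $a$ to $Z$ at fixed $C$, and then translate $C$ to $Y$ at fixed $Z$. This shows that the density of $(Y,Z)$ is proportional to $\det(E/s+Y)$ wherever (7) lies in the parameter box.

Use the entries of $Z$ and the upper triangular entries of the $Y_i$ as coordinates. Partition this space into cubes of side $\eta$, and consider the cubes that meet the image of $\mathcal E$. Within distance $1$ of that image, (7) has Lipschitz constant $\lesssim1$. Also, $E/s+Y\succeq\sigma I$ on the support. We can therefore choose $\eta$, with $1/\eta\lesssim1$, so that each of these cubes lies in the support and the density varies on it by a factor of at most $2$.

Consequently, to bound the probability of an event intersected with $\mathcal E$, it suffices up to a factor $2$ to bound it under the uniform law on each such cube. Under that law the coordinates are independent, with densities $1/\eta$.

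*Step 2: estimates at fixed $s$.* Condition on the off-diagonal entries of $Y$. Apply Lemma 5 with $j=2$ to $K$, and with $j=1$ to the independent matrices $Y_1$ and $Y_2$. For $t>0$, this gives

$$
\Pr(\mathcal E,\ \mu_1\le t)\lesssim t^2,\qquad\Pr(\mathcal E,\ \mu_2\le t)\lesssim t^2. \tag{8}
$$

For $t\le1/(2n)$, we claim further that

$$
\Pr(\mathcal E,\ \mu\le t^3,\ \mu_1>t,\ \mu_2>t)\lesssim t^4. \tag{9}
$$

On this event, $K$ has one eigenvalue in $[-t^3,t^3]$, and the others exceed $t$ in modulus. Let $v$ be a unit eigenvector for the small eigenvalue. Up to sign, it depends only on $Y$. A unit vector attaining $\mu$ lies within $2t^2$ of $\pm v$, so

$$
|v^\top EZ|\lesssim t^2. \tag{10}
$$

Next we show that $t\lesssim\|Ev\|$. This is immediate if $\|Ev\|>(1-\psi)/(4\sqrt n)$. Otherwise $\|(I-\Pi)v\|\le1/(4\sqrt n)$, so every block of $v$ has norm at least $1/(2\sqrt n)$. The identity $Kv=Ev/s+(2I/s-Y)v$ then gives

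$$
t<\mu_2\le2\sqrt n\,\bigl(t^3+\|Ev\|/s\bigr),
$$

and hence $\|Ev\|\ge st/(4\sqrt n)$.

Under the uniform law on a cube, given $Y$, the variable $v^\top EZ$ has density at most $\sqrt d/(\eta\|Ev\|)\lesssim1/t$. So (10) has conditional probability $\lesssim t$. By Lemma 5, the small eigenvalue exists with probability $\lesssim t^3$. This proves (9).

*Step 3: all values of $s$.* Apply (8), with $2t$ in place of $t$, on a grid in $\mathcal I$ of spacing $\Omega^{-c}t$. By the Lipschitz bounds, $\mu_1,\mu_2>t$ throughout $\mathcal I$, except on a subset of $\mathcal E$ of probability $\lesssim t$.

Now apply (9) on a grid of spacing $\Omega^{-c}t^3$. Outside a further event of probability $\lesssim t$, we obtain $\mu_*\ge t^3/2$. Taking $t$ to be a sufficiently high fixed power of $1/\Omega$ makes the total failure probability at most $\delta$. Letting $\delta\to0$ proves the last assertion. ∎

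## 5. Supervisory Rule for Unknown Smooth Objectives

### 5.1 Doubly Exponential Convergence

Theorem 2 provides a word that leads from $X^*$ back to $X^*$. The supervisor will search for such a loop and tune it by feedback. It observes the residual

$$
R(X)=(I-\Pi)X+\Pi g(X).
$$

Strong convexity gives $\sigma\|\Pi X-X^*\|\le\|\Pi g(X)\|+\Lambda\|(I-\Pi)X\|$. Hence

$$
\|X-X^*\|\le c_R\|R(X)\|,\qquad c_R=1+(1+\Lambda)/\sigma. \tag{11}
$$

The derivative $R'=I-\Pi+\Pi H$ is Lipschitz and invertible. So $y=R(X)$ is a local coordinate near $X^*$.

A *template* is a word in which $d$ entries form a variable vector $\theta$ and the other entries are fixed nonnegative rationals. There are countably many templates. To *play* $\theta$ means to broadcast the corresponding word. For small $y$, a play changes the residual from $y$ to a value $\Psi(y,\theta)$, where $\Psi'$ is locally Lipschitz.

Call a template *good* if $\Psi(0,\theta^*)=0$ for some positive $\theta^*$ at which $\partial_\theta\Psi$ is invertible. Under Assumption 2, a good template exists. Indeed, apply Theorem 2 with $X^{\rm in}=X^{\rm out}=X^*$, and select $d$ positive entries whose derivatives are independent. The implicit function theorem lets us make the other positive entries rational.

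Given a template, a vector $\theta$ and a number $h>0$, a *cycle* consists of three steps. The first is an instance of persistent excitation [17].

1. Let $\nu_0,\dots,\nu_{d(d+1)-1}$ list the unit vectors $e_1,\dots,e_d$, each followed by $d$ zero vectors. Play $\theta+h\nu_j$ in turn, recording the residuals $y_j$ before and $y_{j+1}$ after each play.
2. Fit $y_{j+1}\approx\hat Ay_j+h\hat B\nu_j$ by least squares.
3. If the latest play used $\vartheta$ and changed the residual from $y$ to $y^+$, compute the next parameter $\vartheta^+$ by
$$
\hat\theta=\vartheta-\hat B^{-1}(y^+-\hat Ay),\qquad\vartheta^+=\hat\theta-\hat B^{-1}\hat Ay^+.
$$
Play seven successive parameters computed in this way, and return the eighth as the new $\theta$.

**[Lemma 6]** For a good template there is $h_0>0$ with the following property. If $h\le h_0$ and a cycle starts with $\|y\|,\|\theta-\theta^*\|\le h^2$, then it is well defined, uses nonnegative stepsizes, and ends with $\|y\|,\|\theta-\theta^*\|\le h^4$.

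(Proof) Let $[A,B]=\Psi'(0,\theta^*)$. Step 1 has a fixed number of plays, so $y_j=O(h)$ and

$$
y_{j+1}=Ay_j+hB\nu_j+O(h^2).
$$

Thus $y_j/h=\omega_j+O(h)$, where $\omega_0=0$ and $\omega_{j+1}=A\omega_j+B\nu_j$.

We show that the pairs $(\omega_j,\nu_j)$ span $\mathbb R^{2d}$. Suppose $\alpha^\top\omega_j+\beta^\top\nu_j=0$ for all $j$. Assume that the state $\omega$ at which $e_i$ is applied satisfies $\alpha^\top A^l\omega=0$ for all $l\ge0$. This is true for $i=1$. Then $\beta_i=0$. The next $d$ zero inputs give $\alpha^\top A^l(A\omega+Be_i)=0$ for $l<d$, and hence for all $l$ by the Cayley–Hamilton theorem. So $\alpha^\top Be_i=0$, and the assumption passes to $i+1$. We conclude that $\beta=0$ and, since $B$ is invertible, that $\alpha=0$.

It follows that $\hat A=A+O(h)$ and $\hat B=B+O(h)$. For a play with error $\Delta=\|y\|+\|\vartheta-\theta^*\|=O(h)$, we therefore have

$$
y^+=\hat Ay+\hat B(\vartheta-\theta^*)+O(h\Delta).
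$$

Hence $\hat\theta-\theta^*=O(h\Delta)$ and $\Delta^+=O(\Delta)$. The same expansion for the next play gives

$$
y^{++}=\hat B(\hat\theta-\theta^*)+O(h\Delta^+)=O(h\Delta),\qquad\hat\theta^+-\theta^*=O(h\Delta).
$$

So $\Delta^{++}=O(h\Delta)$. The last play of Step 1 has error $O(h)$, and eight updates reduce this to $O(h^5)$. For small $h$, the error is at most $h^4$ and all parameters are positive. ∎

**Algorithm 1** Supervisory rule for accuracy $\varepsilon$

Enumerate all triples consisting of a template, a positive rational vector $\theta$, and a number $h\in\{1/2,1/3,\dots\}$. For each triple, perform the following trial.

1. For $j=1,2,\dots$, broadcast the word $(1/(j\Lambda),0)$ a total of $j^2$ times. End this step as soon as $\|R(X_k)\|\le h^2$.
2. Run a cycle. Abandon the trial if the fit is not unique, $\hat B$ is singular, a negative stepsize is required, or the final residual has norm greater than $h^4$.
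3. Replace $h$ by $h^2$, and return to Step 2.

As soon as $c_R\|R(X_k)\|\le\varepsilon$, interrupt the trials and broadcast zeros forever.

**[Theorem 4]** Suppose the mixing matrix is invertible and Assumptions 1 and 2 hold. There are constants $C_0,C_1$, depending on the problem and the initial state but not on $\varepsilon\in(0,1/4]$, such that Algorithm 1 gives

$$
\|X_k-X^*\|\le\varepsilon\qquad\text{for all }k\ge C_0+C_1\log\log(1/\varepsilon).
$$

(Proof) Ignore the final interruption, so that the run does not depend on $\varepsilon$. Let $b_j$ be the distance to $X^*$ after phase $j$ of Step 1. Lemma 1 gives

$$
b_j\le e^{-j\sigma/\Lambda}b_{j-1}+2\|Z(1/(j\Lambda))-X^*\|.
$$

Hence $b_j\to0$, and Step 1 always ends.

Some triple has a good template, $h\le h_0$ and $\|\theta-\theta^*\|\le h^2$. By Lemma 6, its trial would never be abandoned. So there is a first trial that is never abandoned, and it starts after finitely many iterations.

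All cycles of that trial have the same length. After the $j$-th cycle, the residual has norm at most $2^{-2^{j+1}}$. The interruption therefore occurs within the stated time, and (11) gives the accuracy. ∎

### 5.2 Optimality of the Order

The lower bound uses a resisting oracle in the manner of [18].

**[Theorem 5]** Fix an invertible mixing matrix, an initial state, and constants $0<\sigma<\Lambda$ and $\Lambda_2>0$. For every deterministic model-free supervisor, there are a problem satisfying Assumptions 1 and 2 and a constant $C$ such that

$$
\|X_k-X^*\|\ge\exp(-C\,3^k)\qquad\text{for all }k.
$$

The constant $C$ can be chosen independently of the supervisor.

(Proof) By Theorem 3, some quadratic problem satisfies Assumption 2 and has all Hessian eigenvalues in $(\sigma,\Lambda)$. Let $z_0$ be its minimizer. Choose a small $\rho_0\le1/2$, and put $\rho_{k+1}=\rho_k^3/n$. Fix a smooth function $\chi$ that is supported in the open unit ball and equals $1$ on the ball of radius $1/2$.

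We modify $f_1$ inductively. Suppose the current problem has minimizer $z_k$, and no reported state before time $k$ lies in the open ball $\mathcal B_k$ of radius $\rho_k$ around $z_k$. Modifications supported in $\mathcal B_k$ then leave $X_0,\dots,X_k$ unchanged.

Take $n+1$ equally spaced points spanning a diameter of the ball of radius $\rho_k^3$ around $z_k$. The open balls of radius $\rho_{k+1}$ around them are disjoint. So one of these balls contains none of the $n$ states at time $k$. Call it $\mathcal B_{k+1}$ and its center $z_{k+1}$. It lies within distance $\rho_k/2$ of $z_k$. Add to $f_1$ the function

$$
-\chi\!\left(\frac{x-z_k}{\rho_k}\right)b^\top(x-z_k),\qquad b=\sum_i\nabla f_i(z_{k+1}).
$$

The gradients now sum to zero at $z_{k+1}$.

Since $\|b\|\le n\Lambda\rho_k^3$, all derivatives of the added function up to order three are $O(\rho_k)$. Their sum over $k$ is $O(\rho_0)$. For small $\rho_0$, chosen independently of the supervisor, all intermediate problems and their limit therefore satisfy Assumptions 1 and 2.

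The limit problem has minimizer $\lim_jz_j$, which is within $\rho_{k+1}/2$ of $z_{k+1}$. Its states at time $k$ lie outside $\mathcal B_{k+1}$. Hence the error at time $k$ is at least $\rho_{k+1}/2\ge\exp(-C3^k)$. ∎

## 6. Concluding Remarks

A single broadcast stepsize can solve every problem with strongly convex quadratic local objectives exactly and in finite time. For generic smooth strongly convex problems with Lipschitz Hessians and an invertible mixing matrix, it controls all $nm$ coordinates of the network. When those objectives are unknown, the optimal dependence on the accuracy for deterministic supervisors is $\log\log(1/\varepsilon)$. In these settings, neither the bias of the gradient step nor the mixing rate of the graph limits the order of convergence in the architecture of [1].

The constructions use exact arithmetic and pass through unstable regimes, and the states may move far from the optimum before the supervisor stops. Theorem 1 gives no polynomial bound on the length. The polynomial bounds of Theorems 2 and 3 concern words chosen with knowledge of the objectives, and we have not bounded the cost of the search in Algorithm 1. Efficient model-free rules, robustness to noise, and finite termination for degenerate nonquadratic problems remain open.
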